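# Convergence of the Extragradient Method with Curvature-Free Step Sizes for Monotone Vector Fields on Symmetric Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Korpelevich's explicit extragradient method for finding a zero of a monotone $L$-Lipschitz vector field on a Hadamard manifold, without constraints and assuming that a zero exists. On every symmetric Hadamard manifold, including the hyperbolic spaces and the positive definite matrices, the method converges from every starting point with the step size $1/(10L)$. If $R$ is the initial distance to a zero, the residual of the $N$-th iterate is $O(LR/\sqrt N)$, with a constant depending only on the rank. It is also at most $12LR/N^{0.47}$, whatever the curvature, rank and dimension. The proof rests on the fact that holonomy forces a Lipschitz field to be small in the directions where the curvature is large. For manifolds with a cocompact isometry group, convergence holds with a step size $c_M/L$, where $c_M$ depends only on the manifold. A curvature bound alone is not enough: on an explicit three-dimensional manifold with curvature in $[-1,0]$, one monotone Lipschitz field makes the method diverge from distant starting points for every constant step size.

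**Mathematics Subject Classification:** 49J40, 47H05, 65K15, 53C29, 53C35

**Keywords:** variational inequality, extragradient method, Hadamard manifold, symmetric space, holonomy

# 1 Introduction

Let $M$ be a Hadamard manifold and let $A$ be a vector field on $M$. The variational inequality of Németh [1], posed on all of $M$, asks for $p\in M$ such that

$$\langle A(p),\exp_p^{-1}y\rangle\ge0,\quad\forall y\in M.\tag{1.1}$$

Its solution set $VI(M,A)$ consists of the zeros of $A$. Geodesically convex minimization and convex-concave saddle point problems lead to (1.1) with $A$ monotone.

In Euclidean space, the standard method for a monotone $L$-Lipschitz field is the extragradient method of Korpelevich [2]. Its step size depends only on $L$. If $R$ is the initial distance to a solution, its last iterate satisfies $\|A(x_N)\|=O(LR/\sqrt N)$ [3, 4], and this order is sharp for the method [5].

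In 2005, Ferreira et al. [6] gave an extragradient-type method with a line search for manifolds of constant curvature. Further variants were proposed by Tang and Huang [7] in 2012 and by Chen et al. [8] in 2021. In 2024, Bao et al. [9] used extragradient steps in two algorithms for a feasibility problem containing (1.1). They assume a global Lipschitz condition, and their step sizes ignore the curvature. The analysis of their first algorithm uses the inequality $\|\exp_x^{-1}z-P_{x,y}\exp_y^{-1}z\|\le d(x,y)$, which fails in the hyperbolic plane. Remark 5.2 below shows that their second algorithm can diverge.

The known quantitative results for explicit extragradient methods pay for curvature. Suppose that it is at least $-k^2$, and put $\zeta=1+kR$. In 2023, Zhang et al. [10] obtained the duality gap $O(\sqrt\zeta LR^2/N)$ for a corrected extragradient method. In 2024, Hu et al. [11] analysed the method considered here, with a step size of order $1/(\zeta L)$, and obtained the residual $O(\zeta LR/\sqrt N)$.

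Other methods depend less on curvature. Cai et al. [12] showed that forward steps solve $m$-strongly monotone problems in $O((L/m)^2\log(1/\varepsilon))$ iterations, independently of curvature. They asked for a curvature-independent bound linear in $L/m$, and for a curvature-independent last-iterate rate in the monotone case. In 2025, Roux et al. [13] reached the Euclidean gradient complexity for saddle point problems up to logarithms, by an implicit method whose subproblems may be hard to solve.

The hypotheses of [9] suggest a question: can the Lipschitz condition itself compensate for the curvature? For monotone fields having a zero, we prove the following.

1. If $M$ is symmetric, the extragradient method converges for every step size $\tau\le1/(10L)$, and
$$\|A(x_N)\|\le\min\Big\{3\Lambda,\ \tfrac65N^{3\tau^2L^2}\Big\}\frac{R}{\tau\sqrt N},$$
where $\Lambda$ is bounded in terms of the rank alone. The hypotheses on $A$ are needed only on the ball of radius $(\Lambda+1)R$ about the solution. If $A$ is $m$-strongly monotone there, $O((L/m)\log(1/\varepsilon))$ iterations reduce the residual by the factor $\varepsilon$ (Theorem 3.8). This answers both questions of [12] for symmetric Hadamard manifolds.
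2. If the isometry group of $M$ is cocompact, a step size $c_M/L$ works from every starting point (Theorem 3.6). A self-adaptive version needs neither $L$ nor $c_M$ (Theorem 3.9).
3. On a certain manifold with curvature in $[-1,0]$, no constant step size works from every starting point (Theorem 5.1).

Our starting point is a holonomy argument of Petrunin, recorded by Criscitiello and Boumal [14, Appendix H]. It shows that a Lipschitz gradient on hyperbolic space is bounded. We apply it one root at a time to bound the Jacobi operator of $A(x)$ by $16L^2$ on every symmetric Hadamard manifold, and we show that this bound controls an extragradient step. The algebraic identity behind the decrease of the residual comes from the Euclidean theory [3, 4]. It was carried to manifolds, with curvature-dependent holonomy estimates, in [11].

Section 2 collects the geometric tools, and Section 3 contains the algorithms and the convergence theorems. Section 4 treats saddle point problems. Section 5 gives the example of divergence, and Section 6 concludes.

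# 2 Preliminaries

All Hadamard manifolds are smooth and finite dimensional. We write $B(x,r)$ for a closed ball and $P_{x,y}:T_yM\to T_xM$ for parallel transport along the geodesic. The curvature tensor is $\mathcal R(u,v)=[\nabla_u,\nabla_v]-\nabla_{[u,v]}$. The *Jacobi operator* $K_vw=\mathcal R(v,w)v$ is symmetric and positive semidefinite.

**Definition 2.1** *Let $C\subset M$ be geodesically convex, $m\ge0$ and $L>0$. A vector field $A$ is $m$-monotone on $C$ if*

$$\langle P_{x,y}A(y)-A(x),\exp_x^{-1}y\rangle\ge m\,d^2(x,y),\quad\forall x,y\in C.$$

*It is called monotone if $m=0$ and strongly monotone if $m>0$. It is $L$-Lipschitz on $C$ if $\|P_{x,y}A(y)-A(x)\|\le L\,d(x,y)$ for all $x,y\in C$.*

Along a piecewise smooth curve $c$ in $C$, the covariant derivative of an $L$-Lipschitz field has norm at most $L\|c'\|$ almost everywhere. So if $c$ is a loop at $x$ with parallel transport $P_c$, then

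$$\|P_cA(x)-A(x)\|\le L\cdot\operatorname{length}(c).\tag{2.1}$$

**Lemma 2.2** [15] *For all $x,y,p\in M$,*

$$d^2(x,p)\ge d^2(y,p)+d^2(x,y)-2\langle\exp_y^{-1}x,\exp_y^{-1}p\rangle.$$

*The function $\frac12d^2(\cdot,p)$ has gradient $-\exp_y^{-1}p$ at $y$. If the curvature is at least $-k^2$, its Hessian at $y$ is at most $(1+k\,d(y,p))I$.*

We call $M$ *cocompact* if the images of some compact set under the isometries of $M$ cover $M$. Examples are the homogeneous Hadamard manifolds, in particular the symmetric ones, and the universal covers of closed manifolds of nonpositive curvature.

On such a manifold $\mathcal R$ is bounded. Moreover, there is a constant $C_M$ such that, for $v,w\in T_xM$ of norm at most $1$ and $y=\exp_xv$,

$$d\big(\exp_x(v+w),\exp_y(P_{y,x}w)\big)\le C_M(\|v\|+\|w\|)^3.\tag{2.2}$$

Indeed, the two points agree to second order in normal coordinates at $x$, and cocompactness makes the remainder uniform.

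**Lemma 2.3** (de Rham, [16]) *A Hadamard manifold splits as $\mathbb R^j\times M'$, where the vectors tangent to $\mathbb R^j$ are exactly those fixed by parallel transport around all loops.*

A symmetric Hadamard manifold is a product $\mathbb R^j\times M_1\times\dots\times M_\ell$, where $M_i$ is an irreducible symmetric space of noncompact type and of rank $\rho_i$. We put

$$\rho=\rho_1+\dots+\rho_\ell,\qquad\Lambda=(1+34\rho)^\ell.$$

Thus $\ell\le\rho\le\operatorname{rank}M$, and $\Lambda$ does not change when the factors are rescaled.

**Lemma 2.4** *Let $M$ be a symmetric Hadamard manifold and $\sigma(v)=\|K_v\|^{1/2}$.*

1. *$\sigma$ is a seminorm, it is invariant under parallel transport, and $\|\mathcal R(u,v)w\|\le\sigma(u)\|v\|\sigma(w)$.*
2. *If $v\in T_xM$ and $\sigma(v)>0$, there is a complete totally geodesic plane $\Sigma\ni x$ of constant curvature $-b^2<0$ such that the projection of $v$ onto $T_x\Sigma$ has norm $\sigma(v)/b$.*
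3. *If $v_i$ is the component of $v$ along $M_i$, then $\sigma(v)=\max_i\sigma(v_i)$. There are constants $k_i>0$ with $k_i\|v_i\|/\sqrt{\rho_i}\le\sigma(v_i)\le k_i\|v_i\|$.*
4. *At a point where $\frac12d^2(\cdot,p)$ has gradient $G$, its Hessian is $K_G^{1/2}\coth K_G^{1/2}$.*

**Proof** We use the standard structure theory [17]. Euclidean components do not contribute to $\mathcal R$, and $\nabla\mathcal R=0$. Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition of the non-Euclidean part. Then $\mathcal R(u,v)w=-[[u,v],w]$. The metric of $\mathfrak p$ extends to an inner product on $\mathfrak g$ for which $\operatorname{ad}v$ is symmetric for every $v\in\mathfrak p$. If $v$ lies in a maximal abelian subspace $\mathfrak a\subset\mathfrak p$, then

$$\sigma(v)=\|\operatorname{ad}v\|=\max_\beta|\beta(v)|,$$

where $\beta$ runs over the restricted roots. This gives 1 and the first assertion of 3.

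For 2, take a maximizing root $\beta$. A root vector of $\beta$ and its image under the Cartan involution generate a copy of $\mathfrak{sl}_2(\mathbb R)$. The corresponding totally geodesic plane has curvature $-\|\beta\|^2$. It is spanned by the vector dual to $\beta$ and a vector orthogonal to $\mathfrak a$.

For 3, let $k_i$ be the length of a longest root $\beta$ of $M_i$. The Weyl group acts irreducibly, so the mean of $\beta'(v_i)^2$ over the Weyl orbit of $\beta$ equals $k_i^2\|v_i\|^2/\rho_i$.

Finally, 4 follows by solving the Jacobi equation, which has constant coefficients in a parallel frame. ∎

# 3 Main results

We use the following assumptions.

(A1) $M$ is a cocompact Hadamard manifold.

(A2) $A$ is monotone and $L$-Lipschitz on $M$.

(A3) $p\in VI(M,A)$ and $R=d(x_0,p)$.

---

**Algorithm 1:** The extragradient algorithm

**Initialization:** Choose $x_0\in M$ and step sizes $\tau_n>0$.

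**Step 1.** Compute $y_n=\exp_{x_n}(-\tau_nA(x_n))$.

**Step 2.** Compute $x_{n+1}=\exp_{x_n}(-\tau_nP_{x_n,y_n}A(y_n))$, increase $n$ by one and return to Step 1.

---

For one iteration $x\mapsto y\mapsto x^+$ with step size $\tau$, write

$$u_0=A(x),\qquad u_1=P_{x,y}A(y),\qquad u_2=P_{x,x^+}A(x^+).$$

Given $0<\delta\le1/10$, we call the iteration *$\delta$-admissible* if

$$\|u_1-u_0\|\le\delta\|u_0\|\quad\text{and}\quad\|u_2-u_1\|\le2\delta\|u_1-u_0\|.\tag{3.1}$$

For iteration $n$ we put

$$g_n=\|A(x_n)\|,\quad e_n=\|u_1-u_0\|,\quad a_n=\tau_ng_n,\quad\varepsilon_n=\tau_ne_n,\quad D_n=d(x_n,p).$$

**Definition 3.1** *A number $H\ge4$ is a holonomy constant of $M$ if the tangent spaces carry a seminorm $\sigma$, invariant under parallel transport, such that:*

1. *$\|\mathcal R(u,v)w\|\le\sigma(u)\|v\|\sigma(w)$ for all $u,v,w$;*
2. *$\sigma(A(x))\le HL$ whenever a vector field $A$ is $L$-Lipschitz on $B(x,\|A(x)\|/(2L))$.*

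**Lemma 3.2** *Every symmetric Hadamard manifold has the holonomy constant $4$. Every cocompact Hadamard manifold has a finite holonomy constant.*

**Proof** Let $M$ be symmetric, and take $\sigma$ from Lemma 2.4. Suppose that $v=A(x)$ satisfies $\sigma(v)>4L$, and take $\Sigma$ and $b$ from Lemma 2.4(2). Since $\sigma(v)/b\le\|v\|$, we have $1/b<\|v\|/(4L)$.

Let $c$ be a circle in $\Sigma$ passing through $x$, of radius $\operatorname{arcosh}(3/2)/b<1/b$. It lies in $B(x,\|v\|/(2L))$, has length $\sqrt5\,\pi/b$, and encloses the area $\pi/b^2$. By the Gauss–Bonnet theorem, $P_c=-I$ on $T_x\Sigma$. Since $P_c$ also preserves the orthogonal complement, (2.1) gives

$$2\sigma(v)/b\le\|P_cv-v\|\le\sqrt5\,\pi L/b.$$

Hence $\sigma(v)\le\sqrt5\,\pi L/2<4L$, a contradiction.

Now let $M$ be cocompact and not flat. Write $v'$ for the component of $v$ along the factor $M'$ of Lemma 2.3. Choose $k>0$ with $\|\mathcal R(u,v)w\|\le k^2\|u\|\|v\|\|w\|$, and put $\sigma(v)=k\|v'\|$. Property 1 holds because $\mathcal R(u,v)w=\mathcal R(u',v')w'$.

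Every unit vector tangent to $M'$ is moved by parallel transport around some loop. Joining this loop to nearby base points shows that all nearby unit vectors are moved by a definite amount, along loops of bounded length. By cocompactness there are $\eta,l>0$ such that every vector $v$ has a loop $c$ of length at most $l$ with $\|P_cv-v\|\ge\eta\|v'\|$.

Put $H=\max\{4,2kl,kl/\eta\}$. If $\sigma(A(x))>HL$, then $\|A(x)\|/(2L)>l$. So (2.1) applies to this loop and gives $\sigma(A(x))\le klL/\eta\le HL$, a contradiction. ∎

**Lemma 3.3** *Let $H$ be a holonomy constant of $M$, and let $A$ be $L$-Lipschitz on $B(x,\|A(x)\|/L)$. If $H\tau L\le4\delta$, the iteration from $x$ is $\delta$-admissible.*

**Proof** The first inequality of (3.1) follows from $\tau L\le\delta$. For $s,t\in[0,1]$, put

$$u(s)=(1-s)u_0+su_1,\qquad\Gamma(s,t)=\exp_x(-t\tau u(s)),\qquad T=\partial_t\Gamma,\qquad J=\partial_s\Gamma.$$

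Let $W(s,t)$ be parallel in $t$, with $W(s,1)=A(\Gamma(s,1))$. Then $W(0,0)=u_1$ and $W(1,0)=u_2$.

The points $\Gamma(s,t)$ lie within $0.11\|u_0\|/L$ of $x$, and $\|A\|\le1.11\|u_0\|$ at these points. So Definition 3.1(2) applies at each of them. In particular, $\sigma(u_0)$, $\sigma(u_1)$ and $\sigma(W)$ are at most $HL$. Since $\sigma$ is convex,

$$\sigma(T)\le h:=H\tau L\le2/5.$$

Put $e=\|u_1-u_0\|$. The Jacobi equation gives $\|D_t^2J\|\le h^2\|J\|$, while $J(s,0)=0$ and $\|D_tJ(s,0)\|=\tau e$. By Gronwall's inequality, $\|J(s,t)\|\le\tau e\sinh(ht)/h$.

The field $W$ is Lipschitz in $s$, and $D_tD_sW=\mathcal R(T,J)W$ for almost every $s$. Therefore

$$\|\partial_sW(s,0)\|\le L\|J(s,1)\|+hHL\int_0^1\|J(s,t)\|\,dt\le\Big(\frac{\sinh h}{4}+\cosh h-1\Big)e.$$

The bracket is convex in $h$, vanishes at $0$, and is less than $1/5$ at $h=2/5$. Hence it is at most $h/2\le2\delta$. Integration in $s$ gives the second inequality of (3.1). ∎

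**Lemma 3.4** *Let $A$ be $m$-monotone on a convex set containing $x_n$, $x_{n+1}$ and a zero $p$. If iteration $n$ is $\delta$-admissible, then*

$$g_{n+1}^2\le(1-m\tau_n)g_n^2-\tfrac{24}{25}e_n^2,\tag{3.2}$$

$$D_{n+1}^2\le D_n^2-0.81\,a_n^2+4\delta\varepsilon_nD_{n+1}.\tag{3.3}$$

**Proof** By (3.1), $\|u_1\|\ge0.9g_n$. Monotonicity between $x_n$ and $x_{n+1}$ gives $\langle u_2-u_0,u_1\rangle\le-m\tau_n\|u_1\|^2$. Now (3.2) follows from (3.1) and the identity

$$\|u_2\|^2-\|u_0\|^2=2\langle u_2-u_0,u_1\rangle+\|u_2-u_1\|^2-\|u_1-u_0\|^2.$$

The vector $\exp_{x_{n+1}}^{-1}x_n=\tau_nP_{x_{n+1},x_n}u_1$ differs from $\tau_nA(x_{n+1})$ by at most $2\delta\varepsilon_n$. Moreover, $\langle A(x_{n+1}),\exp_{x_{n+1}}^{-1}p\rangle\le0$. So Lemma 2.2, applied to $x_n$, $x_{n+1}$ and $p$, gives (3.3). ∎

**Lemma 3.5** *Assume (A1) and (A3). Let $A$ be continuous and monotone on a closed convex set $C$ containing $p$ and all $x_n,y_n$. Suppose that every iteration is $\delta$-admissible and that $\{\tau_n\}$ is nonincreasing with $\tau_n\ge\tau>0$. Then $\{g_n\}$ is nonincreasing, $\{x_n\}$ converges to a zero of $A$, $g_N=o(N^{-1/2})$, and*

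$$g_N\le\frac{6R}{5\tau N^{1/2-3\delta^2}},\quad\forall N\ge1.\tag{3.4}$$

**Proof** By (3.2), $\{g_n\}$ is nonincreasing and $\sum\varepsilon_n^2<\infty$. The rest of the proof has two parts.

***Claim 1.*** *Inequality (3.4) holds.*

Put $T_n=\sum_{j<n}\tau_j^2$, $V_n=D_n^2+0.81\,T_ng_n^2$ and $\theta=6\delta^2$. Since $T_{n+1}\ge(n+1)\tau_n^2$, Lemma 3.4 gives

$$V_{n+1}-V_n\le4\delta\varepsilon_nD_{n+1}-\tfrac34(n+1)\varepsilon_n^2\le\frac{\theta D_{n+1}^2}{n+1}\le\frac{\theta V_{n+1}}{n+1}.$$

We have $1-\theta/j\ge(1-1/j)^\theta$ for $j\ge2$. Hence

$$0.81\,N\tau^2g_N^2\le V_N\le R^2\prod_{j=1}^N\Big(1-\frac\theta j\Big)^{-1}\le\frac{R^2N^\theta}{1-\theta}.$$

Since $\theta\le0.06$, this proves (3.4).

***Claim 2.*** *The sequence $\{x_n\}$ converges to a zero, and $\sum a_n^2<\infty$.*

Let the curvature be at least $-k^2$, and let $q\in C$ be any zero of $A$. Put

$$\Delta_n=d(x_n,q),\qquad w_n=\exp_{y_n}^{-1}x_n-\tau_nA(y_n),\qquad z_n=\exp_{y_n}w_n.$$

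Then $\|w_n\|=\varepsilon_n\le a_n/10$. Lemma 2.2 gives

$$d^2(z_n,q)\le d^2(y_n,q)-2\langle w_n,\exp_{y_n}^{-1}q\rangle+\big(1+k(\Delta_n+2a_n)\big)\varepsilon_n^2,$$

$$d^2(y_n,q)\le\Delta_n^2-a_n^2+2\langle\exp_{y_n}^{-1}x_n,\exp_{y_n}^{-1}q\rangle.$$

We add these inequalities and use $\langle A(y_n),\exp_{y_n}^{-1}q\rangle\le0$. As $a_n\to0$ by Claim 1, for large $n$ we obtain

$$d^2(z_n,q)\le\Delta_n^2-\tfrac12a_n^2+k\Delta_n\varepsilon_n^2.\tag{3.5}$$

By (2.2), $d(x_{n+1},z_n)\le2C_Ma_n^3$ for large $n$. So

$$\Delta_{n+1}\le\Delta_n+\tfrac12k\varepsilon_n^2+2C_Ma_n^3.$$

Claim 1 gives $a_n=O(n^{-0.47})$, so the last two terms are summable. Therefore $\{d(x_n,q)\}$ converges for every zero $q\in C$. In particular $\{x_n\}$ has a cluster point, which is a zero because $g_n\to0$. Taking this point as $q$ proves convergence.

Finally, $\{\Delta_n\}$ is bounded, so $\Delta_{n+1}^2\le d^2(z_n,q)+O(a_n^3)$. Summing (3.5) gives $\sum a_n^2<\infty$. Since $\{g_n\}$ is nonincreasing, $g_N=o(N^{-1/2})$. ∎

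**Theorem 3.6** *Assume (A1)–(A3), and let $H$ be a holonomy constant of $M$. Run Algorithm 1 with a constant step size $\tau\le2/(5HL)$. Then, from every starting point, $\{x_n\}$ converges to a point of $VI(M,A)$. The residuals $\|A(x_N)\|$ are nonincreasing, are $o(N^{-1/2})$, and satisfy (3.4) with $\delta=H\tau L/4$.*

**Proof** A finite $H$ exists by Lemma 3.2. Every iteration is $\delta$-admissible by Lemma 3.3, so Lemma 3.5 applies with $C=M$. ∎

On symmetric spaces we can reach the exponent $1/2$ with a constant independent of the curvature and of $R$. For this we need a distance inequality without the cubic error of (2.2).

**Lemma 3.7** *Let $M$ be a symmetric Hadamard manifold on which the seminorm of Lemma 2.4 satisfies $\sigma(\cdot)\le k\|\cdot\|$. Let $v_0,v_1\in T_xM$ satisfy $\sigma(v_0),\sigma(v_1)\le1$, and put $y=\exp_xv_0$, $z=\exp_xv_1$. If $q\in M$ and $\overline D\ge d(x,q)+\max\{\|v_0\|,\|v_1\|\}$, then*

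$$d^2(z,q)\le d^2(x,q)-2\langle P_{y,x}v_1,\exp_y^{-1}q\rangle-\tfrac12\|v_0\|^2+3(1+k\overline D)\|v_1-v_0\|^2.$$

**Proof** Put $f=\frac12d^2(\cdot,q)$, $w=v_1-v_0$, $\zeta=1+k\overline D$ and $K=K_{v_0}$. Thus $0\le K\le I$.

We first work along $\gamma(t)=\exp_x(tv_0)$, identifying tangent spaces by parallel transport. Let $G(t)$ and $Q(t)$ be the gradient and the Hessian of $f$ at $\gamma(t)$, and let $\phi=f\circ\gamma$. Then

$$f(y)=f(x)+\langle G(1),v_0\rangle-E,\qquad E:=\int_0^1t\phi''(t)\,dt\ge\tfrac12\|v_0\|^2.\tag{3.6}$$

Lemma 2.4(4) gives $K_{G(t)}\le Q(t)^2\le\zeta Q(t)$. So $F(t)=K^{1/2}G(t)$ satisfies

$$\|F\|^2=\langle K_Gv_0,v_0\rangle\le\zeta\phi'',\qquad\|F'\|^2\le\|Qv_0\|^2\le\zeta\phi''.$$

Since $F(1)=\int_0^1(2tF+t^2F')\,dt$, the Cauchy–Schwarz inequality gives

$$\|F(1)\|\le3\sqrt{\zeta E/2}.\tag{3.7}$$

Next, put $\Gamma(s,t)=\exp_x(t(v_0+sw))$, $T=\partial_t\Gamma$, $J=\partial_s\Gamma$ and $Z=D_sJ$. As $\sigma(T)\le1$, we have $\|J\|\le\|w\|\sinh t$ and $\|D_tJ\|\le\|w\|\cosh t$. Differentiating the Jacobi equation in $s$, and using $\nabla\mathcal R=0$ and the first Bianchi identity, gives the equation (see also [18])

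$$D_t^2Z=K_TZ+4\mathcal R(T,J)D_tJ,\qquad Z(s,0)=D_tZ(s,0)=0.$$

The last term of the equation has norm at most $2k\|w\|^2\sinh2t$. Hence

$$\|Z(s,1)\|\le2k\|w\|^2\int_0^1\sinh(1-t)\sinh2t\,dt\le k\|w\|^2.$$

The curve $c(s)=\Gamma(s,1)$ joins $y$ to $z$, and

$$(f\circ c)''\le(\zeta\sinh^21+k\overline D)\|w\|^2\le2.4\,\zeta\|w\|^2.$$

Furthermore, $c'(0)=w+K^{1/2}\psi(K^{1/2})w$, where $\psi(\lambda)=(\sinh\lambda-\lambda)/\lambda^2$ lies in $[0,1/5]$ for $\lambda\in[0,1]$. By Taylor's formula and (3.7),

$$\begin{aligned}f(z)&\le f(y)+\langle G(1),w\rangle+\tfrac35\sqrt{\zeta E/2}\,\|w\|+1.2\,\zeta\|w\|^2\\&\le f(y)+\langle G(1),w\rangle+\tfrac12E+1.3\,\zeta\|w\|^2.\end{aligned}$$

Inserting (3.6) and multiplying by $2$ proves the lemma. ∎

**Theorem 3.8** *Let $M$ be a symmetric Hadamard manifold and assume (A3). Let $A$ be $m$-monotone, $m\ge0$, and $L$-Lipschitz on $B(p,(\Lambda+1)R)$. Run Algorithm 1 with a constant step size $\tau\le1/(10L)$. Then $\{x_n\}$ stays in $B(p,\Lambda R)$ and converges to a zero of $A$. For every $N\ge1$,*

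$$\|A(x_N)\|\le\min\Big\{3\Lambda,\ \tfrac65N^{3\tau^2L^2}\Big\}\frac{R}{\tau\sqrt N}\qquad\text{and}\qquad\|A(x_N)\|\le(1-m\tau)^{N/2}\|A(x_0)\|.$$

**Proof** We show by induction that $D_n\le\Lambda R$ and $g_n\le LR$. Both hold for $n=0$. Assume that they hold for all $n\le N$.

For these $n$, the ball $B(x_n,g_n/L)$ lies in $B(p,(\Lambda+1)R)$. By Lemmas 3.2 and 3.3, iteration $n$ is $\tau L$-admissible. So (3.2) gives $g_{N+1}\le LR$ and

$$\sum_{j=n}^N\varepsilon_j^2\le\tfrac{25}{24}a_n^2,\quad\forall n\le N.\tag{3.8}$$

In iteration $n$, let $\varepsilon_{n,i}$ be the norm of the component of $\tau(u_1-u_0)$ along $M_i$.

***Claim 1.*** *Let $n\le N$, $q\in M$ and $\Delta\ge\max\{d(x_n,q),10a_n\}$. Then*

$$d^2(x_{n+1},q)\le d^2(x_n,q)+2\tau\langle A(y_n),\exp_{y_n}^{-1}q\rangle-\tfrac15a_n^2+4\Delta\sum_{i:\ k_ia_n^2<16\rho\Delta}k_i\varepsilon_{n,i}^2.\tag{3.9}$$

By Lemma 3.2, the vectors $v_0=-\tau u_0$ and $v_1=-\tau u_1$ satisfy $\sigma(v_0),\sigma(v_1)\le2/5$. We apply Lemma 3.7 in each factor with $\overline D=1.11\Delta$, taking $k=k_i$ on $M_i$ and $k=0$ on $\mathbb R^j$. Adding the results and using $\varepsilon_n\le a_n/10$, we get

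$$d^2(x_{n+1},q)\le d^2(x_n,q)+2\tau\langle A(y_n),\exp_{y_n}^{-1}q\rangle-\tfrac9{20}a_n^2+4\Delta\sum_{i=1}^\ell k_i\varepsilon_{n,i}^2.$$

Since $\sigma(v_1-v_0)\le1$, Lemma 2.4(3) gives $k_i^2\varepsilon_{n,i}^2\le\rho_i$. If $k_ia_n^2\ge16\rho\Delta$, it follows that

$$4\Delta k_i\varepsilon_{n,i}^2\le\frac{4\Delta\rho_i}{k_i}\le\frac{\rho_i}{4\rho}a_n^2.$$

These terms add up to at most $a_n^2/4$, which proves (3.9).

***Claim 2.*** *We have $D_{N+1}\le\Lambda R$ and $\sum_{n=0}^Na_n^2\le5\Lambda^2R^2$.*

Let $n_i$ be the first $n\le N$ with $k_ia_n^2<16\rho D_n$. Discard the factors for which there is no such $n$, and number the others so that $n_1\le n_2\le\cdots$. Put

$$b_n=\sum_{i:\ n_i\le n}k_i\varepsilon_{n,i}^2.$$

Since $a_n\le\tau LD_n\le D_n/10$, we may take $q=p$ and $\Delta=D_n$ in (3.9). By monotonicity,

$$D_{n+1}^2\le(D_n+2b_n)^2-\tfrac15a_n^2.\tag{3.10}$$

By (3.8) and the choice of $n_i$,

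$$\sum_{n=n_i}^Nk_i\varepsilon_{n,i}^2\le\tfrac{25}{24}k_ia_{n_i}^2\le17\rho D_{n_i}.$$

Define $S_0=R$ and $S_i=S_{i-1}+2\sum_{n=n_i}^Nk_i\varepsilon_{n,i}^2$. Before time $n_i$, only the factors $1,\dots,i-1$ contribute to $b_n$. So (3.10) gives $D_{n_i}\le S_{i-1}$, and therefore $S_i\le(1+34\rho)S_{i-1}$. It follows that

$$R+2\sum_{n=0}^Nb_n\le\Lambda R.$$

By (3.10), the numbers $U_n=D_n+2\sum_{j=n}^Nb_j$ satisfy $U_{n+1}^2\le U_n^2-a_n^2/5$. Since $U_0\le\Lambda R$ and $U_{N+1}=D_{N+1}$, Claim 2 follows. This completes the induction.

As $\{a_n\}$ is nonincreasing, Claim 2 gives $g_N\le3\Lambda R/(\tau\sqrt N)$. Lemma 3.5, with $C=B(p,(\Lambda+1)R)$ and $\delta=\tau L$, gives convergence and the other term of the minimum. The last estimate follows from (3.2). ∎

For $\tau=1/(10L)$, the theorem gives $\|A(x_N)\|\le12LR/N^{0.47}$. If $m>0$, then $\lceil20(L/m)\ln(1/\varepsilon)\rceil$ iterations reduce the residual by the factor $\varepsilon$.

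Condition (3.1) can be tested during the run. This yields a method that uses neither $L$ nor $H$.

---

**Algorithm 2:** The self-adaptive extragradient algorithm

**Initialization:** Choose $x_0\in M$ and $\bar\tau>0$. Put $\tau=\bar\tau$.

**Step 1.** Perform a trial iteration $x_n\mapsto y\mapsto x^+$ of Algorithm 1 with step size $\tau$, and evaluate $A(x^+)$.

**Step 2.** If (3.1) fails for $\delta=1/10$, halve $\tau$ and return to Step 1.

**Step 3.** Put $\tau_n=\tau$, $y_n=y$ and $x_{n+1}=x^+$. Increase $n$ by one and return to Step 1.

---

**Theorem 3.9** *Assume (A1)–(A3), and let $H$ be a holonomy constant of $M$; one may take $H=4$ if $M$ is symmetric. Algorithm 2 rejects at most $\max\{0,\log_2(5HL\bar\tau)\}$ trials in total. Its iterates converge to a point of $VI(M,A)$, and*

$$\|A(x_N)\|\le\tfrac65\max\{1/\bar\tau,\,5HL\}\,\frac{R}{N^{0.47}},\quad\forall N\ge1.$$

**Proof** By Lemma 3.3, every trial with $\tau\le2/(5HL)$ is accepted. Hence $\tau$ never falls below $\min\{\bar\tau,1/(5HL)\}$, which bounds the number of rejections. The accepted step sizes are nonincreasing, so Lemma 3.5 applies with $\delta=1/10$. ∎

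# 4 Application

Let $M=X\times Y$ be a product of two symmetric Hadamard manifolds. Let $\Phi:M\to\mathbb R$ be continuously differentiable, geodesically convex in the first variable and geodesically concave in the second. Put $A=(\operatorname{grad}_1\Phi,-\operatorname{grad}_2\Phi)$. For $y=(y^1,y^2)$ and $q=(q^1,q^2)$, the gradient inequalities give

$$\Psi_q(y):=\Phi(y^1,q^2)-\Phi(q^1,y^2)\le-\langle A(y),\exp_y^{-1}q\rangle.\tag{4.1}$$

Adding (4.1) to the same inequality with $y$ and $q$ exchanged shows that $A$ is monotone. Its zeros are the saddle points of $\Phi$.

As in [10, 11], define the geodesic averages

$$\bar y_1=y_0,\qquad\bar y_{n+1}=\exp_{\bar y_n}\Big(\frac1{n+1}\exp_{\bar y_n}^{-1}y_n\Big).$$

**Theorem 4.1** *Let $p$ be a saddle point of $\Phi$, let $R=d(x_0,p)$, and let $A$ be $L$-Lipschitz on $B(p,(\Lambda+1)R)$. Algorithm 1 with $\tau=1/(10L)$ converges to a saddle point, and*

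$$\max_{q\in B(p,R)}\Psi_q(\bar y_N)\le5(1+68\rho\ell)(\Lambda+1)^2\,\frac{LR^2}{N}.$$

**Proof** Convergence follows from Theorem 3.8. For $q\in B(p,R)$, inequality (3.9) holds for all $n$ with $\Delta=(\Lambda+1)R$.

Apply (3.8) from the first $n$ with $k_ia_n^2<16\rho\Delta$. It shows that the factor $M_i$ contributes at most $68\rho\Delta^2$ to the last term of (3.9) over the whole run. Summing (3.9) and using (4.1), we obtain

$$2\tau\sum_{n<N}\Psi_q(y_n)\le(1+68\rho\ell)\Delta^2.$$

The function $\Psi_q$ is geodesically convex, so $N\Psi_q(\bar y_N)\le\sum_{n<N}\Psi_q(y_n)$. ∎

On symmetric Hadamard manifolds, this replaces the factors $\sqrt\zeta$ of [10] and $\zeta$ of [11] by a constant depending only on the rank. For a product of two hyperbolic spaces, of any dimensions and curvatures, the constant is absolute.

# 5 An example of divergence

We now show that (A1) cannot be replaced by a bound on the curvature.

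***Example*** Let $M=\mathbb R^2\times\mathbb R$, with coordinates $(z,\varphi)$, $r=|z|$, and the metric

$$|dz|^2+\cosh^2r\,d\varphi^2.$$

This is a complete warped product [19]. The Hessian of $\cosh|z|$ has the eigenvalues $\cosh r$ and $(\sinh r)/r$, so all sectional curvatures lie in $[-1,0]$. The function $r$ is the distance to the axis $\{z=0\}$.

Put $V=\partial_\varphi/\cosh r$ and $z^\perp=(-z_2,z_1)$, and define the smooth field

$$A=z^\perp+a(r)\frac zr+b(r)V,\qquad a(r)=\frac r{\sqrt{1+r^2}},\qquad b(r)=\frac{r^2}{2(1+r^2)^2}.$$

**Theorem 5.1** *The field $A$ is monotone and $3$-Lipschitz on $M$, and $VI(M,A)$ is the axis. For all $0<\tau_-\le\tau_+$ there are $r_*,c_*>0$ with the following property. If $r(x_0)\ge r_*$ and all $\tau_n\in[\tau_-,\tau_+]$, then Algorithm 1 satisfies*

$$\|A(x_n)\|\ge r(x_n)\ge(1+c_*)^nr(x_0),\quad\forall n\ge0.$$

**Proof** Put $h(z)=(\tanh r)z/r$. For constant vectors $\xi,\xi'\in\mathbb R^2$, the connection is given by

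$$\nabla_\xi\xi'=\nabla_\xi V=0,\qquad\nabla_V\xi=\langle h,\xi\rangle V,\qquad\nabla_VV=-h.$$

Clearly $\|A\|\ge r$, and $A$ vanishes on the axis.

***Claim 1.*** *The field $A$ is monotone and $3$-Lipschitz.*

Each of the three summands of $A$ has a covariant derivative of norm at most $1$, which gives the Lipschitz bound. Let $v=\xi+\lambda V$, and let $\xi_r,\xi_\theta$ be the radial and angular components of $\xi$. Then

$$\langle\nabla_vA,v\rangle=a'\xi_r^2+\frac ar\xi_\theta^2+(b'-b\tanh r)\lambda\xi_r+(a\tanh r)\lambda^2.$$

Since $\tanh r\ge a(r)$, we have

$$(b'-b\tanh r)^2\le\frac{r^2(1+r/2)^2}{(1+r^2)^4}\le\frac{4r^2}{(1+r^2)^{5/2}}\le4a'a\tanh r.$$

So the quadratic form is nonnegative, and $A$ is monotone.

A geodesic with velocity $\dot z+\lambda V$, and a parallel field $\xi+\nu V$ along it, satisfy

$$\ddot z=\lambda^2h,\qquad\lambda\cosh|z|=\text{const},\qquad\dot\xi=\lambda\nu h,\qquad\dot\nu=-\lambda\langle h,\xi\rangle.\tag{5.1}$$

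Consider one iteration $x\mapsto y\mapsto x^+$ with $\tau\in[\tau_-,\tau_+]$. By rotational symmetry we may assume that $x$ has $z=(r,0)$. Below, $r$ is large, and the positive constants $c$ and the constants in $O(\cdot)$ depend only on $\tau_\pm$.

***Claim 2.*** *We have $P_{x,y}A(y)=\xi+\nu V$, with $\xi=r(\tau,1)+O(1)$ and $|\nu|\ge cr^{-3/2}$.*

Parametrize the geodesic from $x$ to $y$ by $t\in[0,1]$. Then $\dot z(0)=-\tau(a(r),r)$ and $\lambda(0)=-\tau b(r)$. By (5.1), $z_1$ is convex as long as it is positive. Hence $|z(t)|\ge z_1(t)\ge r-\tau$. It follows that

$$\lambda<0,\qquad|\lambda|=O(r^{-2}),\qquad z(t)=r(1,-\tau t)+O(1).$$

Let $\xi(t)+\nu(t)V$ be the parallel field that equals $A(y)$ at $t=1$. Its norm is $O(r)$, and $\nu(1)=O(r^{-2})$. By (5.1), $\dot\xi=O(r^{-1})$. Therefore

$$\xi(t)=r(\tau,1)+O(1),\qquad\langle h,\xi\rangle=\frac{r\tau(1-t)}{\sqrt{1+\tau^2t^2}}+O(1).$$

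For $t\le r^{-1/2}$ we have $|z(t)|\le r+O(1)$, so $|\lambda|\ge cr^{-2}$, and also $\langle h,\xi\rangle\ge cr$. For the remaining $t$, the product $\langle h,\xi\rangle$ is bounded below by a constant. Thus

$$\nu(0)=\nu(1)-\int_0^1|\lambda|\langle h,\xi\rangle\,dt\le-cr^{-3/2}+O(r^{-2}).$$

This proves Claim 2.

***Claim 3.*** *We have $r(x^+)\ge(1+c)r$.*

Parametrize the geodesic from $x$ to $x^+$ by $t\in[0,1]$, and put $s(t)=|z(t)|$. Its speed is $O(r)$, so $|\lambda(t)|=O(r)$ and $s(t)=O(r)$. By Claim 2, $|\lambda(0)|\ge cr^{-3/2}$. Since $\lambda\cosh s$ is constant,

$$s(t)\ge r-O(\log r).\tag{5.2}$$

The angular momentum $\omega=z_1\dot z_2-z_2\dot z_1$ is also constant, and Claim 2 gives $\omega=-\tau r^2+O(r)$. Hence

$$\ddot s=\frac{\omega^2}{s^3}+\lambda^2\tanh s\ge cr.$$

Together with (5.2), this gives

$$s(1)\ge2s(1/2)-s(0)+\frac{cr}4\ge\Big(1+\frac c4\Big)r-O(\log r).$$

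Claim 3 follows with a smaller $c$, and the theorem follows by induction on $n$. ∎

**Remark 5.2** The same example defeats the Tseng step $x^+=\exp_y\big(\tau(P_{y,x}A(x)-A(y))\big)$. The $V$-component of $P_{y,x}A(x)$ is exponentially small in $r$ by (5.1), while that of $A(y)$ is at least $cr^{-2}$. The argument for (5.2) therefore gives $r(x^+)\ge r\sqrt{1+\tau^2}-O(\log r)$.

Now run Algorithm 2 of [9] on this example. In the notation of that paper, take $B=A$, $\kappa_1=\tau_1$, $U$ the identity, $f$ constantly equal to the origin, and $\varepsilon_n\le1$. Start with $\varphi=0$ and $r$ large. The step sizes stay in a compact subinterval of $(0,\infty)$ by [9, Lemma 3.2].

The inertial step changes $r$ by at most $1$. Together with the Tseng step, it changes $\varphi$ by at most $e^{-r/2}$. The viscosity step does not increase $|\varphi|$, because $\varphi$ is monotone along geodesics, and it decreases $r$ by at most $\alpha_n(r+|\varphi|)$. If $\sup_n\alpha_n$ is small, induction shows that $|\varphi|\le1$ and that $r$ grows geometrically. Hence [9, Theorem 3.6] needs an additional hypothesis.

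# 6 Conclusion

For unconstrained monotone Lipschitz problems that have a solution, the explicit extragradient method converges with a step size independent of the starting point on every cocompact Hadamard manifold. On symmetric Hadamard manifolds the step size $1/(10L)$ suffices, and the Euclidean rates hold with constants depending at most on the rank. Theorem 5.1 shows that bounded curvature alone does not give convergence with such a step size.

We have not proved that $\Lambda$ can be replaced by an absolute constant. Our convergence theorems also do not cover constrained problems or pseudomonotone fields, since the proof of (3.2) uses an unprojected step and full monotonicity.
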